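\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Sharp End-to-end Performance Bounds for Networks under Spatially Correlated FBM Cross Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a constant rate flow in a stable tandem of $n$ identical queues, each of which gives priority to fractional Brownian motion (fBm) cross traffic with Hurst parameter $H\in[\frac12,1)$. Its end-to-end backlog and delay are known to be in $\mathcal{O}(n(\log n)^{\gamma})$, where $\gamma=\frac{1}{2-2H}$. We determine how their growth depends on the correlation between the cross flows. Suppose the flows are jointly Gaussian and the maximal correlation of two flows $k$ hops apart is at most $\varrho(k)$, a non-increasing function. Let $\beta_n=\max_{k\le n}\varrho(k)\log k$. At any fixed violation probability, the worst-case backlog and delay over all such cross traffic are in $\Theta(n(1+\beta_n)^{\gamma})$. If $\beta_n\to\infty$ we also identify the leading constant. Hence linear growth is guaranteed if and only if $\varrho(k)\in\mathcal{O}(1/\log k)$. Without any restriction on the dependence, the known order is attained and we obtain its exact constant.
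\end{abstract}

\section{Introduction}
\label{sec:intro}
Measurements in the 1990s showed that aggregate packet traffic is self-similar and long-range dependent \cite{leland}, and fractional Brownian motion (fBm) became a standard model for it \cite{norros}. A single queue with fBm input is well understood. Its overflow probability has a Weibull tail whose shape is set by the Hurst parameter $H$ \cite{norros,duffield}.

A flow in a network passes many queues and competes with cross traffic at each of them. The stochastic network calculus bounds the resulting delay as a function of the number of systems $n$. For exponentially bounded traffic the answer is sensitive to the dependence between systems. The bounds are linear in $n$ under independence \cite{fidler}, and of order $n\log n$ in general \cite{ciucu,burchard}. For fBm cross traffic with arbitrary dependence, Rizk and Fidler \cite{rizk,rizkj} obtained the bound $\mathcal{O}(n(\log n)^{\gamma})$, where $\gamma=1/(2-2H)$. Two questions were left open in \cite{rizk}: whether there is a matching lower bound, and what is gained by independence.

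In this paper we answer both questions and determine the scaling between the two extremes. We consider a constant rate through flow with low priority at $n$ identical stable systems, and $H\in[\frac12,1)$. The cross flows are jointly Gaussian, and their maximal correlation at a distance of $k$ hops is at most $\varrho(k)$, where $\varrho$ is non-increasing. We show that the worst case over this class is governed by the single number
\begin{equation}
\beta_n=\max_{1\le k\le n}\varrho(k)\log k .
\label{eq:beta}
\end{equation}
At any fixed violation probability, the worst-case backlog and delay are in $\Theta(n(1+\beta_n)^\gamma)$. If $\beta_n\to\infty$, the worst-case backlog is asymptotic to $\kappa n\beta_n^\gamma$. The constant $\kappa$ is the value of a variational problem for one system. It has a closed form if the through flow uses at least the fraction $1-2^{2H-2}$ of the mean leftover capacity.

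The logarithmic factor of \cite{rizk} thus disappears under a condition that is far weaker than independence. It suffices that correlations decay like $1/\log k$, and no slower decay suffices. For arbitrary joint laws, Gaussian or not, the worst-case backlog is asymptotic to $\kappa n(\log n)^\gamma$.

Sect.~\ref{sec:related} reviews earlier work and defines the traffic model. Sect.~\ref{sec:congestion} contains the main step, a bound on the number of large bursts that can be met along a path. Sect.~\ref{sec:leftover} relates such bursts to the leftover service. Sect.~\ref{sec:e2e} proves the end-to-end upper and lower bounds, and Sect.~\ref{sec:conclusions} concludes.

\section{Related Work on FBM and Tandem Systems}
\label{sec:related}
An fBm $Z$ is a centered Gaussian process on $\mathbb{R}$ with stationary increments, $Z(0)=0$, and $\Var Z(t)=\sigma^2|t|^{2H}$. We write $Z(s,t)=Z(t)-Z(s)$, and for $s<t$ we call $Z(s,t)/(\sigma(t-s)^H)$ a normalized increment. Throughout, $\sigma>0$, $H\in[\frac12,1)$, and $\gamma=1/(2-2H)\ge1$.

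If the arrivals $\lambda t+Z(t)$ are served with spare capacity $c>0$, then the backlog satisfies $\log\Pb[B>b]\sim-(b/\kappa_0)^{1/\gamma}$ as $b\to\infty$ \cite{norros,duffield}, where
\begin{equation}
\begin{split}
\kappa_0&=\sup_{t\ge0}\{\sqrt2\sigma t^H-ct\}\\
&=(1-H)(2\sigma^2)^\gamma (H/c)^{\frac{H}{1-H}} .
\end{split}
\label{eq:kappa0}
\end{equation}
For Gaussian priority queues, the corresponding decay rates solve variational problems over sample paths \cite{mandjes,mmn}. Zubeldia and Mandjes \cite{zubeldia} treat acyclic networks with correlated Gaussian inputs. In these works the network is fixed.

Growth with the path length is studied in the network calculus. The $\mathcal{O}(n\log n)$ bound of \cite{ciucu} rests on a small relaxation of service rates, a device that we also use. Its extensions cover fBm \cite{rizk,rizkj} and heavy-tailed traffic \cite{liebeherr}. The linear bound of \cite{fidler} requires independent systems and effective bandwidths that are bounded in time, which excludes $H>\frac12$. The $\Omega(n\log n)$ bound of Burchard, Liebeherr, and Ciucu \cite{burchard} uses packets that keep their service time at all systems. Our lower bound similarly lets one rare event act at many systems. We know of no earlier end-to-end bound for fBm that is sharp in terms of the correlation between systems.

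We use discrete time $t\in\mathbb{Z}$. The cross traffic at system $i\in\{1,\dots,n\}$ is $\lambda t+Z_i(t)$, where each $Z_i$ has the law of $Z$. A \emph{profile} is a non-increasing function $\varrho:\{0,1,\dots\}\to[0,1]$ with $\varrho(0)=1$. The cross traffic is \emph{$\varrho$-correlated} if $Z_1,\dots,Z_n$ are jointly Gaussian and
\begin{equation}
|\Cov(\xi,\xi')|\le\varrho(|i-j|)\sqrt{\Var\xi\,\Var\xi'}
\label{eq:profile}
\end{equation}
for all finite linear combinations $\xi$ of values of $Z_i$ and $\xi'$ of values of $Z_j$. This permits, for example, flows that share components with arbitrary time lags. Joint stationarity is not assumed.

The product $\varrho(k)\log k$ is familiar from Berman's condition for maxima of stationary Gaussian sequences \cite{berman}. Our problem is a maximum over exponentially many paths. To treat it we borrow from percolation theory the idea of a union bound over sparse, tree-like subsets of a path \cite{sznitman,rath}. Multiscale arguments in that field have been extended to Gaussian fields with poly-logarithmic decay of correlations \cite{severo,muirhead}. The additional ingredient here is the pinning argument in Lem.~\ref{lem:witness}. It shows that the contributions of different spatial scales do not add up, so that only the maximum in (\ref{eq:beta}) matters.

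We use the following standard facts, see \cite{blm,adler}.
\begin{itemize}
\item[(G1)] The maximum of $m$ centered jointly Gaussian variables with variances at most one has mean at most $\sqrt{2\log m}$ and variance at most one. If the variances equal one and the pairwise correlations tend to zero uniformly as $m\to\infty$, the mean is $(1-o(1))\sqrt{2\log m}$.
\item[(G2)] If $\Phi$ is a $1$-Lipschitz function of a standard Gaussian vector and $\Pb[\Phi\le0]\ge\frac12$, then $\Pb[\Phi>x]\le e^{-x^2/2}$ for $x\ge0$.
\item[(G3)] $\Ex\sup_{0\le v\le t}|Z(v)|$ is a finite constant times $t^H$.
\end{itemize}

\section{Congestion Bound for Correlated FBM Sample Paths}
\label{sec:congestion}
In this section we show that a path through the network meets few bursts that exceed $\sqrt{2\beta_n}$ standard deviations by a fixed factor. No queuing model is needed yet.

\subsection{Congestion along a Path}
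Bursts are detected by linear tests. A \emph{test system} assigns to every large $u$ a positive integer $\Lambda=\Lambda(u)\le K_0u^{2\gamma}$ and a set of at most $2\Lambda^2$ tests. A test is a linear combination of the increments $Z(k-1,k)$, $-\Lambda<k\le0$, with unit variance and with coefficients of modulus at most $K_0$. The constant $K_0$ does not depend on $u$.

For given $u$, a \emph{site} $x$ consists of a system $i$, a time $t$, and a test. Applying the test to $Z_i(t+\cdot)$ gives a standard Gaussian variable $X_x$. The site is \emph{high} if $X_x\ge u$, and $(i,t)$ is \emph{$u$-congested} if it has a high site. We put $\Gamma(x,y)=\Cov(X_x,X_y)$, and for sets of sites $\Gamma(F,F')=\sum_{x\in F,y\in F'}\Gamma(x,y)$.

A \emph{path} $\pi$ is a sequence of integers $t_0\le t_1\le\dots\le t_n=0$, and its duration is $|\pi|=-t_0$. With $f=f(u)=u^{-2\gamma-2}$ define
\begin{equation*}
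M(u)=\sup_\pi\bigl\{\#\{i:(i,t_i)\text{ is $u$-congested}\}-f|\pi|\bigr\}.
\end{equation*}
Then $M(u)\ge0$, and only paths with $|\pi|<n/f$ matter. For $u\ge1$ and any joint law of the $Z_i$, counting all high sites in this time range gives
\begin{equation}
\Ex M(u)\le4\Lambda^2n^2f^{-1}e^{-u^2/2}.
\label{eq:union}
\end{equation}
This is useful only if $u^2>2\log n$. The next theorem replaces $\log n$ by $\beta_n$.

\begin{thm}[\textbf{Congestion Bound}]
\label{thm:congestion}
Fix a test system and $\zeta\in(0,\frac18]$. There is $u_0$, independent of $n$ and $\varrho$, such that all $\varrho$-correlated cross traffic satisfies
\begin{equation*}
\Ex M(u)\le2f(u)\,n
\end{equation*}
whenever $u\ge u_0$ and $u^2\ge2(1+9\zeta)\beta_n$.
\end{thm}

The proof occupies the rest of this section. Constants in $\mathcal{O}(\cdot)$ depend only on $H,\sigma,K_0,\zeta$, and $u$ is taken large in terms of these. If $\log n\le u$, the claim follows from (\ref{eq:union}). We therefore assume $\log n>u$.

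\subsection{Blocks and Trees}
Choose $L_0\in[u/2,u]$ and an integer $J^*$ such that the scales $L_j=(1+\zeta)^jL_0$ satisfy $L_{J^*}=\log n$. Let $p$ be the least integer with $p\ge\max\{3,\gamma+1\}$ and $(1+\zeta)^{p-1}\ge3/\zeta$. Put
\begin{gather*}
T_j=e^{L_j},\qquad N_j=L_j^p,\qquad q_j=\lceil L_j^{2p+2}\rceil,\\
\alpha=\frac{u^2}{2(1+7\zeta)},\qquad\theta=(1+6\zeta)u .
\end{gather*}
Both $j$ and $\log\Lambda$ are in $\mathcal{O}(\log L_j)$, and $\alpha\le2L_j^2\le N_j$.

A \emph{block} of level $0$ is a single integer. A block of level $j\ge1$ is the union of $q_j^{j+2}$ translates of a block of level $j-1$ by consecutive multiples of $\lceil2T_{j-1}\rceil$. These translates are its \emph{children}. A block of level $j$ has $\exp(\mathcal{O}(\log^3L_j))$ elements. By induction its diameter satisfies
\begin{equation}
\Delta_j\le4q_j^{j+2}T_{j-1}\le T_j/q_j ,
\label{eq:diam}
\end{equation}
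since $\log(4q_j^{j+3})=\mathcal{O}(\log^2L_j)\le\zeta L_{j-1}$. Distinct children are therefore at least $T_{j-1}$ apart. If two systems $i,i'$ lie in distinct children of a block of level $j$, then
\begin{equation}
\varrho(|i-i'|)\le\beta_n/L_{j-1}\le\alpha/L_j ,
\label{eq:sep}
\end{equation}
where we used $(1+\zeta)(1+7\zeta)\le1+9\zeta$.

Trees are sets of sites on blocks $P\subseteq\{1,\dots,n\}$. A \emph{tree} on a block of level $0$ is one site at that system. A tree on a block $P$ of level $j\ge1$ is a union of trees on exactly $q_j^{j+1}$ distinct children of $P$, such that the times of any two of its sites differ by at most $T_j$. All its times thus lie in a \emph{window} of level $j$, by which we mean an interval $[kT_j,(k+2)T_j]$ with $k\in\mathbb{Z}$.

\subsection{Witnesses}
There are too many trees for a union bound. We replace each tree by a small subset with low covariance. If the sites of a tree are weakly correlated, such a subset can be assembled from those of its subtrees. If they are strongly correlated, then one site nearly determines the positions of many others, and there are few subsets to count.

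\begin{lem}[\textbf{Witness Sets}]
\label{lem:witness}
For every block $P\subseteq\{1,\dots,n\}$ and window $I$ of level $J\le J^*$ there is a deterministic family $\mathcal{F}(P,I)$ of non-empty sets of sites on $P$ with the following properties.
\begin{itemize}
\item[(a)] Every tree on $P$ with times in $I$ contains a member of the family.
\item[(b)] Every member $F$ satisfies $|F|\le N_J$ and $\Gamma(F,F)\le V_J|F|$, where $V_J=\alpha/u+1+\sum_{i<J}L_i^{-1/4}$.
\item[(c)] $\sum_{F\in\mathcal{F}(P,I)}e^{-\theta|F|}\le e^{-3\zeta L_J}$.
\end{itemize}
\end{lem}

\begin{proof}
We use induction on $J$. For $J=0$ take all single sites on $P$ with time in $I$. There are at most $6\Lambda^2e^{L_0}$ of them, and (c) follows from $L_0\le u$.

Let $J\ge1$. The number of sites on $P$ with time in $I$ is at most $e^{(1+\zeta)L_J}$. We assign to every tree a subset $F$ that satisfies (b), and let $\mathcal{F}(P,I)$ consist of the sets so obtained.

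\emph{Step 1: Skeletons.} A \emph{selection} down to level $j$ consists of $P$, some of its children, some children of each of these, and so on to level $j$. Its blocks of level $j$ are its \emph{ends}.

Fix $j<J$ and a number $0<R^*\le2L_J/(\zeta L_j)$. For $j\le i<J$ let $m_i$ be the largest power of two that does not exceed $\max\{1,\sqrt{L_i}/N_j^2\}$. Then $m_j=1$ and $m_i/m_{i-1}\in\{1,2\}$. Let $R$ be the least multiple of $m_{J-1}$ with $R\ge R^*$. As $m_{J-1}\le L_J/L_j$, the choice of $p$ gives
\begin{equation}
R\le\frac{3L_J}{\zeta L_j}\le\frac{N_J}{N_j}\le q_J .
\label{eq:R}
\end{equation}
A \emph{skeleton} is a selection that takes $R/m_{J-1}$ children of $P$, and $m_i/m_{i-1}$ children of each selected block of level $i$ for $j<i<J$. It has $R$ ends, of which $m_i$ lie in each selected block of level $i<J$.

The logarithm of the number of skeletons is at most
\begin{equation}
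R\sum_{i=j+1}^J\frac{(i+2)\log q_i}{m_{i-1}}=\mathcal{O}(R\log^3L_j).
\label{eq:skeletons}
\end{equation}
Indeed, there are $\mathcal{O}(\log L_j)$ terms with $L_{i-1}\le N_j^8$, and each is in $\mathcal{O}(\log^2L_j)$. In the other terms $m_{i-1}\ge L_{i-1}^{1/4}/2$, so their sum is bounded.

Suppose that at most $N_j$ sites are placed on each end, and let $x$ be one of them. Group the other sites by the level of the smallest selected block that they share with $x$. By (\ref{eq:sep}) and $\alpha\le N_j$, the total covariance of $x$ with the sites on other ends within the same child of $P$ is at most
\begin{equation}
\sum_{i:\,m_i>1}\frac{m_iN_j\alpha}{L_i}\le\sum_{i>j}L_i^{-1/2}=\mathcal{O}(L_j^{-1/2}).
\label{eq:middle}
\end{equation}

\emph{Step 2: Pinning.} Fix a tree on $P$ with times in $I$. A selection is \emph{in the tree} if all its blocks carry sites of the tree. Let $x$ be a site of the tree and $Q$ a descendant of $P$ of level $j<J$. We say that $x$ \emph{pins} $Q$ if $x$ and $Q$ lie in distinct children of $P$ and the tree has a site $y$ on $Q$ with
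\begin{equation}
\Gamma(x,y)>\frac{\alpha}{q_jL_J}.
\label{eq:pin}
\end{equation}
For given $x$ and $Q$ in distinct children of $P$, Lem.~\ref{lem:few} in the appendix and (\ref{eq:sep}) show that the number of all sites $y$ on $Q$ with (\ref{eq:pin}) is at most
\begin{equation}
|Q|\cdot\mathcal{O}\bigl((\Lambda^4q_j)^{2\gamma}\bigr)=\exp(\mathcal{O}(\log^3L_j)).
\label{eq:pincount}
\end{equation}

For $j<J$ the tree has \emph{property $\mathcal{A}_j$} if some site of the tree, called the anchor, pins all ends of some selection in the tree that goes down to level $j$ and takes $q_i^{j+1}$ children of each selected block of level $i>j$. By convention $\mathcal{A}_J$ always holds, with the selection $\{P\}$ and any anchor. Thus either $\mathcal{A}_0$ holds, or there is $j<J$ such that $\mathcal{A}_j$ fails and $\mathcal{A}_{j+1}$ holds.

\emph{Step 3: $\mathcal{A}_0$ holds.} Use Step 1 with $j=0$ and $R^*=L_J/u$. By (\ref{eq:R}), the selection provided by $\mathcal{A}_0$ contains a skeleton. Let $F$ consist of the $R\le N_J$ sites of the tree on its ends. For each site of $F$ there are $R-m_{J-1}<R^*$ sites of $F$ in other children of $P$. By (\ref{eq:sep}) and (\ref{eq:middle}),
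\begin{equation*}
\Gamma(F,F)/|F|\le1+\mathcal{O}(L_0^{-1/2})+\alpha/u\le V_J .
\end{equation*}
The set $F$ is determined by the anchor, the skeleton, and one site with (\ref{eq:pin}) on each end. By (\ref{eq:skeletons}) and (\ref{eq:pincount}), the last two items admit at most $e^{\zeta uR}$ choices. Since $uR\ge L_J$, the contribution of all these sets to (c) is at most
\begin{equation}
e^{(1+\zeta)L_J-(1+5\zeta)uR}\le e^{-4\zeta L_J}.
\label{eq:case1}
\end{equation}

\emph{Step 4: $\mathcal{A}_j$ fails and $\mathcal{A}_{j+1}$ holds.} Extend the selection provided by $\mathcal{A}_{j+1}$ by the $q_{j+1}^{j+2}$ children that each of its ends has in the tree. The resulting selection $\mathcal{S}$ goes down to level $j$ and takes $q_i^{j+2}$ children at every level $i>j$.

We claim that each site $x$ of the tree pins at most the fraction
\begin{equation}
\sum_{i>j}1/q_i=\mathcal{O}(1/q_j)
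\label{eq:fraction}
\end{equation}
of the ends of $\mathcal{S}$. To see this, mark the ends that $x$ pins. For $i>j$, mark a block of $\mathcal{S}$ of level $i$ if at least $q_i^{j+1}$ of its children are marked. The fractions $\mu_i$ of marked blocks of $\mathcal{S}$ at level $i$ satisfy $\mu_{i-1}\le\mu_i+1/q_i$. Since $\mathcal{A}_j$ fails, $P$ is not marked. So $\mu_J=0$ and the claim follows.

Each end $Q$ of $\mathcal{S}$ carries a subtree with times in a window $I_Q$ of level $j$. By induction this subtree contains a set $F_Q\in\mathcal{F}(Q,I_Q)$. Fix these sets. Use Step 1 with $R^*=2L_J/(\zeta L_j)$, and draw a skeleton inside $\mathcal{S}$ by choosing children uniformly without replacement.

Consider two ends $Q,Q'$ of the random skeleton in distinct children of $P$. Given $Q$, the end $Q'$ is uniform on a set that comprises at least half of the ends of $\mathcal{S}$. By (\ref{eq:fraction}), a given $x\in F_Q$ pins $Q'$ with probability $\mathcal{O}(1/q_j)$. We bound its covariances with $F_{Q'}$ by (\ref{eq:sep}) if it does, and by the threshold in (\ref{eq:pin}) if it does not. The mean of $\Gamma(F_Q,F_{Q'})$ is then at most $\mathcal{O}(N_j^2\alpha/(q_jL_J))$. Hence there is a skeleton for which the sum over all such pairs is at most
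\begin{equation*}
R^2\,\mathcal{O}\Bigl(\frac{N_j^2\alpha}{q_jL_J}\Bigr)=\mathcal{O}(R/L_j).
\end{equation*}
Here we used (\ref{eq:R}) and $N_j^2\alpha\le2q_j$.

Let $F$ be the union of the sets $F_Q$ over the ends of this skeleton. Then $R\le|F|\le RN_j\le N_J$. Together with (\ref{eq:middle}) and the induction hypothesis we obtain
\begin{equation*}
\Gamma(F,F)/|F|\le V_j+\mathcal{O}(L_j^{-1/2})\le V_{j+1}\le V_J .
\end{equation*}

It remains to count these sets. Fix the anchor of $\mathcal{A}_{j+1}$ and the skeleton, and let $Q$ be an end. If $j+1<J$, the anchor pins the parent of $Q$. So $I_Q$ is within distance $T_{j+1}$ of the time of one of the sites counted by (\ref{eq:pincount}) at level $j+1$. If $j+1=J$, then $I_Q$ meets $I$. As $T_{j+1}/T_j=e^{\zeta L_j}$, in both cases there are at most $\exp(\zeta L_j+\mathcal{O}(\log^3L_j))$ possibilities for $I_Q$. Now sum over anchors, skeletons, windows, and the sets $F_Q$, using (\ref{eq:skeletons}) and (c) at level $j$. The contribution to (c) at level $J$ is at most
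\begin{multline}
e^{(1+\zeta)L_J}\Bigl(e^{\zeta L_j+\mathcal{O}(\log^3L_j)-3\zeta L_j}\Bigr)^R\\
\le e^{(1+\zeta)L_J-\zeta L_jR}\le e^{-(1-\zeta)L_J}.
\label{eq:case2}
\end{multline}

Adding (\ref{eq:case1}) and the bounds (\ref{eq:case2}) for all $j<J$ gives $e^{-4\zeta L_J}+Je^{-(1-\zeta)L_J}\le e^{-3\zeta L_J}$, which is (c).
\end{proof}

\subsection{From Witnesses to Paths}
\begin{proof}[Proof of Th.~\ref{thm:congestion}]
For large $u$ we have $V_J\le\alpha/u+2\le u^2/(2\theta)$. By Chernoff's bound for $\sum_{x\in F}X_x$, all sites of a set $F$ with property (b) are high with probability at most
\begin{equation*}
e^{-u^2|F|/(2V_J)}\le e^{-\theta|F|}.
\end{equation*}
Let $Y$ be the number of blocks of level $J^*$ that carry a tree of high sites with times in $[-n/f,0]$. There are at most $n$ blocks to consider. Since $T_{J^*}=n$, there are $\mathcal{O}(1/f)$ windows. Lem.~\ref{lem:witness} and $L_{J^*}>u$ give
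\begin{equation*}
\Ex Y\le n\,\mathcal{O}(1/f)\,e^{-3\zeta u}\le fn .
\end{equation*}

Now fix a path with $|\pi|<n/f$, and choose one high site at each $u$-congested $(i,t_i)$. Call a block \emph{good} if it lies in $\{1,\dots,n\}$ and the chosen sites contain a tree on it. Let $n_j$ be the number of good blocks of level $j$. Then $n_0$ is the number of congested pairs on the path, and $n_{J^*}\le Y$.

Every block of level $j-1$ is a child of exactly $q_j^{j+2}$ blocks of level $j$. Hence $n_{j-1}$ is the sum, over all blocks of level $j$, of their fractions of good children. We split this sum into four parts.
\begin{itemize}
\item The good blocks contribute at most $n_j$.
\item At most $2\Delta_j\le2n/q_j$ blocks meet $\{1,\dots,n\}$ without being contained in it, by (\ref{eq:diam}).
\item As $\sum_i(t_{i+\Delta_j}-t_i)\le\Delta_j|\pi|$, the path spans more than $T_j$ time slots on at most $\Delta_j|\pi|/T_j\le|\pi|/q_j$ blocks.
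\item Each of the at most $n$ remaining blocks in $\{1,\dots,n\}$ has fewer than $q_j^{j+1}$ good children, and contributes at most $1/q_j$.
\end{itemize}
Thus $n_{j-1}\le n_j+(3n+|\pi|)/q_j$. Since $p>\gamma$, we have $\sum_j3/q_j\le f$ for large $u$. It follows that $n_0-f|\pi|\le fn+Y$. Therefore $M(u)\le fn+Y$, and the theorem follows.
\end{proof}

\section{Leftover Service and the Per-hop Constant}
\label{sec:leftover}
Each system has capacity $C$ and gives priority to its cross traffic. The through flow has constant rate $r>0$. We put $a=C-\lambda$ and assume stability, that is, $c=a-r>0$. As usual for Gaussian input, the queues are defined by their reflection formulas.

The capacity that the cross traffic leaves unused in $(s,t]$ is $U_i(t)-U_i(s)$, where $U_i(t)=\sup_{v\le t}\{av-Z_i(v)\}$. With $D_0(t)=rt$, the through departures from system $i$ are the non-decreasing process
\begin{align}
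D_i(t)&=\inf_{s\le t}\{D_{i-1}(s)+U_i(t)-U_i(s)\}\nonumber\\
&=\inf_{s\le t}\{D_{i-1}(s)+S_i(s,t)\},
\label{eq:server}
\end{align}
where $S_i(s,t)=\max_{s\le v\le t}\{a(v-s)-Z_i(s,v)\}$. For the second equality note that $U_i(t)-U_i(s)\le S_i(s,t)$, with equality if $U_i(s)=as-Z_i(s)$. Moving $s$ back to the last such time leaves $U_i(s)$ unchanged and does not increase $D_{i-1}(s)$.

The service deficit of system $i$ in $(s,t]$ is
\begin{equation*}
g_i(s,t)=r(t-s)-S_i(s,t).
\end{equation*}
It satisfies $g_i(s,t)\le Z_i(s,t)-c(t-s)$, and $g_i(s,t)\ge g_i(s,v)+g_i(v,t)$ for $s\le v\le t$.

We next define the largest deficit that a burst of given probabilistic cost can cause. For a finite linear combination $\xi$ of values of $Z$ at real times, let $h_\xi(v)=\Cov(Z(v),\xi)$. With real $t$ and $v$, put
\begin{equation}
\kappa=\sup_{t\ge0,\ \Var\xi\le2}\Bigl\{rt+\min_{0\le v\le t}\{h_\xi(v)-av\}\Bigr\}.
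\label{eq:kappa}
\end{equation}
This is a variational problem of the type studied for a single priority queue in \cite{mandjes,mmn}. The explicit case in the next lemma is the familiar regime in which the most probable burst builds no high-priority backlog.

\begin{lem}[\textbf{Per-hop Constant}]
\label{lem:kappa}
It holds that $0<\kappa\le\kappa_0$, and $\kappa=\kappa_0$ if $r\ge(1-2^{2H-2})a$. If the constraint in (\ref{eq:kappa}) is replaced by $\Var\xi\le2x$ with $x>0$, the supremum is $\kappa x^\gamma$.
\end{lem}

\begin{proof}
Taking $v=t$ and using $h_\xi(t)\le\sqrt2\sigma t^H$ gives $\kappa\le\kappa_0$. For $\xi=\sqrt2Z(t)/(\sigma t^H)$ and $0<y<1$ we have
\begin{equation*}
h_\xi'(yt)=\sqrt2\sigma Ht^{H-1}\bigl(y^{2H-1}+(1-y)^{2H-1}\bigr),
\end{equation*}
and the last factor lies in $[1,2^{2-2H}]$. For small $t$ we get $h_\xi'\ge a$, so $\kappa\ge rt>0$. At the maximizer $t$ of (\ref{eq:kappa0}) we have $\sqrt2\sigma Ht^{H-1}=c$. The condition on $r$ then gives $h_\xi'\le2^{2-2H}c\le a$. So the minimum in (\ref{eq:kappa}) is attained at $v=t$, and the value is $\kappa_0$.

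Finally, replace $\xi=\sum_kb_kZ(v_k)$ by $\ell^{1-2H}\sum_kb_kZ(\ell v_k)$. This multiplies the variance by $\ell^{1/\gamma}$ and turns $h_\xi$ into $\ell h_\xi(\cdot/\ell)$. Replacing also $t$ by $\ell t$ multiplies the objective by $\ell$.
\end{proof}

\begin{lem}[\textbf{Leftover Service Deficit}]
\label{lem:deficit}
For every $\eta>0$ there are $\delta>0$, a constant $K_1$, and a test system such that for all large $u$, all $i$, and all $s\le t$
\begin{multline*}
g_i(s,t)+2\delta(t-s)\le(1+\eta)\kappa(u^2/2)^\gamma\\
+K_1\sum_{m\ge0}(u+m)^{2\gamma}\,\mathbf{1}\{(i,t)\text{ is $(u+m)$-congested}\}.
\end{multline*}
\end{lem}

\begin{proof}
We fix $\delta\le\min\{1,c/4\}$ and an integer $d$ at the end of the proof. Let $\Lambda(u)$ be the least multiple of $d$ that is at least $(2\sigma(u+1)/c)^{2\gamma}$. Divide $[-\Lambda,0]$ into $d$ equal cells. The covariance matrix of the $d$ normalized increments over these cells does not depend on $u$. A fixed invertible linear map turns them into a standard Gaussian vector $G\in\mathbb{R}^d$.

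Choose a finite set of unit vectors $e$ such that $\max_e\langle e,z\rangle\ge|z|/(1+\delta)$ for all $z\in\mathbb{R}^d$. The tests are the variables $\langle e,G\rangle$ and, with both signs, all normalized increments between integer times in $[-\Lambda,0]$. For large $u$ this is a test system.

By shifting time we may take $t=0$. Let $\tau=-s$, and assume that the left hand side of the claim is positive. Let $X$ be the normalized increment of $Z_i$ over $(s,0]$. The left hand side is at most $\sigma X\tau^H-c\tau/2$. Hence $X>0$ and $\tau\le(2\sigma X/c)^{2\gamma}$, and the left hand side is at most a constant times $X^{2\gamma}$.

If $u+m\le X<u+m+1$ for some $m\ge0$, then $\tau\le\Lambda(u+m)$. So $(i,0)$ is $(u+m)$-congested and the claim holds for a suitable $K_1$. It also holds if $X<u$ and $(i,0)$ is $u$-congested.

In the remaining case $\tau\le\Lambda=\Lambda(u)$, and all tests are below $u$. The observed value $z$ of $G$ then satisfies $|z|\le(1+\delta)u$. Regard $z$ as fixed and put $\xi=\langle z,G\rangle$, so that $\Var\xi=|z|^2$. The function $h_\xi$ is the conditional mean of $Z$ given $G=z$. It therefore agrees with $Z_i$ at the cell boundaries. Moreover, $|h_\xi(v)-h_\xi(v')|\le2\sigma u|v-v'|^H$ by the Cauchy--Schwarz inequality. Since the normalized increments of $Z_i$ have modulus below $u$, we get
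\begin{equation*}
|Z_i(v)-h_\xi(v)|\le3\sigma u(\Lambda/d)^H
\end{equation*}
at all integers $v\in[-\Lambda,0]$. Restricting the minimum in (\ref{eq:kappa}) to integers changes it by at most $a+2\sigma u$. By stationarity of increments and Lem.~\ref{lem:kappa}, the left hand side of the claim is at most
\begin{equation*}
\kappa\Bigl(\frac{(1+\delta)^2u^2}{2}\Bigr)^{\gamma}+6\sigma u\Bigl(\frac\Lambda d\Bigr)^H+a+2\sigma u+2\delta\Lambda .
\end{equation*}
For large $u$ we have $\Lambda\le2(2\sigma u/c)^{2\gamma}$, and $1+2\gamma H=2\gamma\ge2$. The claim follows if we choose $\delta$ small, $d$ large, and then $u$ large.
\end{proof}

\section{End-to-End Performance Bounds}
\label{sec:e2e}
Iterating (\ref{eq:server}) expresses the end-to-end backlog $B=D_0(0)-D_n(0)$ of the through flow as
\begin{equation}
B=\sup_\pi g(\pi),\qquad g(\pi)=\sum_{i=1}^ng_i(t_{i-1},t_i).
\label{eq:B}
\end{equation}
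In this section, constants $K$ depend only on $\eta$ and on $H,\sigma,C,\lambda,r$. They do not depend on $n$, $\varrho$, or $\varepsilon$.

\subsection{Upper Bound}
Let $\rho_n=\sum_{|k|<n}\varrho(|k|)^\gamma$, so that $1\le\rho_n\le2n$.

\begin{thm}[\textbf{End-to-end Backlog Bound}]
\label{thm:upper}
For every $\eta>0$ there is $K$ such that the following holds for all $n$ and $\varepsilon\in(0,1)$. If the cross traffic is $\varrho$-correlated, then
\begin{equation*}
\Pb\bigl[B>(1+\eta)\kappa n\beta_n^\gamma+Kn+K\rho_n(\log\tfrac1\varepsilon)^\gamma\bigr]\le\varepsilon .
\end{equation*}
For an arbitrary joint law of $Z_1,\dots,Z_n$,
\begin{equation*}
\Pb\bigl[B>(1+\eta)\kappa n(\log\tfrac n\varepsilon)^\gamma+Kn\bigr]\le\varepsilon .
\end{equation*}
\end{thm}

\begin{proof}
Choose $\eta'>0$ and $\zeta\in(0,\frac18]$ with $(1+\eta')(1+9\zeta)^\gamma\le1+\eta$. Apply Lem.~\ref{lem:deficit} with $\eta'$. For large $u$,
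\begin{equation*}
K_1\sum_{m\ge0}(u+m)^{2\gamma}f(u+m)=K_1\sum_{m\ge0}(u+m)^{-2}\le\delta .
\end{equation*}
Summing the bound of Lem.~\ref{lem:deficit} along a path therefore yields
\begin{equation}
\sup_\pi\{g(\pi)+\delta|\pi|\}\le(1+\eta')\kappa n(u^2/2)^\gamma+\Psi,
\label{eq:relaxed}
\end{equation}
where $\Psi=K_1\sum_{m\ge0}(u+m)^{2\gamma}M(u+m)\ge0$.

For the first statement take $u^2=\max\{u_1^2,2(1+9\zeta)\beta_n\}$ with a large constant $u_1$. Th.~\ref{thm:congestion} gives $\Ex\Psi\le2\delta n$. By Markov's inequality, with probability at least $\frac12$ the left hand side of (\ref{eq:relaxed}) is at most $b=(1+\eta)\kappa n\beta_n^\gamma+Kn$.

To reach the probability $\varepsilon$, note that $g(\pi)$ is a minimum of variables of the form $\sum_iZ_i(t_{i-1},t_{i-1}+\tau_i)$ plus a constant, where $\tau_i\ge0$ and $\sum_i\tau_i\le|\pi|$. We apply (\ref{eq:profile}) and Young's convolution inequality with $1/\gamma+H+H=2$. The variance of each such variable is at most
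\begin{equation*}
\sigma^2\sum_{i,j}\varrho(|i-j|)\tau_i^H\tau_j^H\le\sigma^2\rho_n^{2-2H}|\pi|^{2H}.
\end{equation*}
Consequently, for each $T\ge1$,
\begin{equation*}
\Phi_T=\max_{1\le|\pi|\le T}\frac{g(\pi)+\delta|\pi|-b}{\sigma\rho_n^{1-H}|\pi|^H}
\end{equation*}
is a $1$-Lipschitz function of a standard Gaussian vector, and $\Pb[\Phi_T\le0]\ge\frac12$. Apply (G2) with $x=\sqrt{2\log(1/\varepsilon)}$ and let $T\to\infty$. With probability at least $1-\varepsilon$,
\begin{equation*}
B\le b+\sup_{t\ge0}\{x\sigma\rho_n^{1-H}t^H-\delta t\}\le b+K\rho_n(\log\tfrac1\varepsilon)^\gamma .
\end{equation*}

For the second statement take $u^2=\max\{u_1^2,2(1+9\zeta)\log(n/\varepsilon)\}$. If $u_1$ is large, (\ref{eq:union}) gives $\Ex M(u')\le\varepsilon f(u')n$ for all $u'\ge u$. Hence $\Ex\Psi\le\varepsilon\delta n$, and the claim follows from (\ref{eq:relaxed}) and Markov's inequality.
\end{proof}

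The theorem remains valid for any scheduler that satisfies (\ref{eq:server}) with ``$\ge$''. It also extends to random through traffic. If $D_0(0)-D_0(-t)\le rt+b'$ for all $t\ge0$ except with probability $\varepsilon'$, one adds $b'$ to the bound and $\varepsilon'$ to the violation probability.

\subsection{Lower Bound}
For the lower bound, groups of $k$ consecutive systems share a traffic component, which is delayed from hop to hop. The through flow then meets the same burst at every system of a group.

\begin{thm}[\textbf{Matching Lower Bound}]
\label{thm:lower}
For every $\eta\in(0,1)$ there is $K$ with the following property. For all $n$ and $\varrho$ with $\beta_n\ge K$ there is $\varrho$-correlated cross traffic with jointly stationary increments such that
\begin{equation*}
\Pb[B\ge(1-\eta)\kappa n\beta_n^\gamma]\ge1-\eta .
\end{equation*}
\end{thm}

\begin{proof}
Choose $t^*>0$ and $\xi=\sum_lb_lZ(v_l)$ whose value in (\ref{eq:kappa}) is at least $(1-\eta/2)\kappa$. This value is positive, so $\xi\ne0$. By the scaling in Lem.~\ref{lem:kappa} we may assume $\Var\xi=2$. Write $h=h_\xi$.

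Let $k$ attain the maximum in (\ref{eq:beta}), and put
\begin{equation*}
\nu=\varrho(k),\qquad\tau=\lfloor t^*\beta_n^\gamma\rfloor,\qquad\ell=\tau/t^*.
\end{equation*}
All limits below are for $\beta_n\to\infty$, uniformly in $n$ and $\varrho$. We have $k\to\infty$, $\ell\sim\beta_n^\gamma$, and $\ell\le(\log k)^\gamma$.

\emph{Finding a burst.} Let $Y$ be a copy of $Z$. For integers $0\le y<k$ define the standard Gaussian variables
\begin{equation*}
\xi_y=\frac{1}{\sqrt2\,\ell^H}\sum_lb_l\,Y(y,y+\ell v_l),
\end{equation*}
and let $y^*$ maximize $\xi_y$. The correlation of $\xi_y$ and $\xi_{y'}$ is a fixed function of $|y-y'|/\ell$ that vanishes at infinity. There are $k^{1-o(1)}$ multiples of $\lceil\ell\log k\rceil$ below $k$. Applying (G1) to these indices and to all indices gives
\begin{equation}
\Ex\bigl|\xi_{y^*}-\sqrt{2\log k}\bigr|=o(\sqrt{\log k}).
\label{eq:max}
\end{equation}

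For integers $0\le v\le\tau$, Gaussian regression gives
\begin{equation*}
Y(y,y+v)=\xi_y\,\ell^Hh(v/\ell)/\sqrt2+\sigma\tau^HE_y(v),
\end{equation*}
where $E_y(v)$ is independent of $\xi_y$ and has variance at most one. For fixed $\omega>0$, apply (G1) to all variables $\xi_y\pm\omega E_y(v)$. This yields
\begin{multline*}
\Ex\xi_{y^*}+\omega\,\Ex\max_v|E_{y^*}(v)|\\
\le\sqrt{2(1+\omega^2)\log(2k(\tau+1))}.
\end{multline*}
With (\ref{eq:max}) we get $\Ex\max_v|E_{y^*}(v)|\le(\omega/2+o(1))\sqrt{2\log k}$. Since $\omega$ is arbitrary and $\ell^H\sqrt{\nu\log k}\sim\ell$, it follows that
\begin{equation}
\Ex\max_{0\le v\le\tau}\bigl|\sqrt\nu\,Y(y^*,y^*+v)-\ell h(v/\ell)\bigr|=o(\ell).
\label{eq:shape}
\end{equation}

\emph{Repeating the burst.} Split the systems into $\lceil n/k\rceil$ consecutive groups of at most $k$ systems. To a group of size $k'$ assign a time interval $[s_0,s_0+k+k'\tau]$. These intervals are adjacent, are ordered like the groups, and end at time $0$. Each group has its own copy $Y$ of $Z$, each system has its own copy $Y_i$, and all copies are independent. If system $i$ has position $m\in\{0,\dots,k'-1\}$ in its group, put $s_m=s_0+m\tau$ and
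\begin{equation*}
Z_i(s,t)=\sqrt\nu\,Y(s-s_m,t-s_m)+\sqrt{1-\nu}\,Y_i(s,t).
\end{equation*}
Each $Z_i$ has the law of $Z$, and the increments are jointly Gaussian and jointly stationary. Correlations are zero between groups, and at most $\varrho(k)$ between distinct systems of a group. So (\ref{eq:profile}) holds.

Assign to system $i$ the interval $[s_m+y^*,s_m+y^*+\tau]$. By (\ref{eq:shape}), (G3), and the independence of $Y_i$ and $y^*$, its deficit on this interval is at least $(1-\eta/2)\kappa\ell$ minus a non-negative error of mean $o(\ell)$.

These intervals fill the time interval of the group, except for an initial and a final gap. Attach the gaps to the first and the last system of the group, respectively. This defines a path. Each gap lies in a deterministic interval of length $k$. By superadditivity of $g_i$ and (G3), it lowers $g(\pi)$ by at most a non-negative amount of mean $\mathcal{O}(k)$. Altogether, $B$ is at least $(1-\eta/2)\kappa n\ell$ minus a non-negative error of mean $o(n\ell)+\mathcal{O}(n)=o(n\ell)$. Markov's inequality completes the proof.
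\end{proof}

\subsection{Scaling of Worst-case Backlog and Delay}
The end-to-end delay is $W=\min\{w\ge0:D_n(w)\ge D_0(0)\}$. Let $b_n(\varepsilon)$ and $w_n(\varepsilon)$ be the least numbers such that $\Pb[B>b_n(\varepsilon)]\le\varepsilon$ and $\Pb[W>w_n(\varepsilon)]\le\varepsilon$ for all $\varrho$-correlated cross traffic. For an integer $w\ge0$, the event $W>w$ means that the backlog at time $w$ exceeds $rw$. The class of admissible laws is invariant under time shifts, so $w_n(\varepsilon)=\lceil b_n(\varepsilon)/r\rceil$.

\begin{cor}[\textbf{Sharp End-to-end Scaling}]
\label{cor:scaling}
Fix a profile $\varrho$ and $\varepsilon\in(0,1)$. As $n\to\infty$, both $b_n(\varepsilon)$ and $w_n(\varepsilon)$ are in
\begin{equation*}
\Theta\bigl(n(1+\beta_n)^{\frac{1}{2-2H}}\bigr).
\end{equation*}
They are in $\mathcal{O}(n)$ if and only if $\varrho(k)\in\mathcal{O}(1/\log k)$. Otherwise
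\begin{equation*}
b_n(\varepsilon)\sim r\,w_n(\varepsilon)\sim\kappa\,n\,\beta_n^{\frac1{2-2H}} .
\end{equation*}
If the worst case is taken over all joint laws of the $Z_i$, the last formula holds with $\beta_n=\log n$.
\end{cor}

\begin{proof}
The sequence $\beta_n$ is non-decreasing. It is bounded exactly if $\varrho(k)\in\mathcal{O}(1/\log k)$. If it is unbounded, combine Th.~\ref{thm:upper} and Th.~\ref{thm:lower}, use $\rho_n\le2n$, and let $\eta\to0$. For arbitrary joint laws, use the second bound of Th.~\ref{thm:upper} together with Th.~\ref{thm:lower} for $\varrho\equiv1$.

If $\beta_n$ is bounded, Th.~\ref{thm:upper} gives $\mathcal{O}(n)$. For the lower bound take independent cross flows, which are admissible for every profile. Build a path backwards from $t_n=0$. Put $t_{i-1}=t_i-1$ if $Z_i(t_i-1,t_i)\ge a$, and $t_{i-1}=t_i$ otherwise. The deficit of system $i$ is $r$ in the first case and $0$ in the second. As $t_i$ depends only on $Z_{i+1},\dots,Z_n$, the variable $g(\pi)/r$ is binomial with parameters $n$ and $\Pb[Z(1)\ge a]>0$. Hence $b_n(\varepsilon)\in\Omega(n)$.
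\end{proof}

For example, let $\varrho(k)=(\log k)^{-\chi}$ for large $k$. The worst-case backlog is asymptotic to $\kappa n(\log n)^{(1-\chi)\gamma}$ if $0\le\chi<1$, and it is linear if $\chi\ge1$. Every exponent of the logarithm between $0$ and the exponent $\gamma$ of \cite{rizk} therefore occurs. If $\varrho(k)=\nu>0$ for all $k\ge1$, the worst-case backlog is asymptotic to $\kappa n(\nu\log n)^\gamma$. So an arbitrarily small correlation that persists along the path already permits the full order of \cite{rizk}.

These lower bounds describe the worst case within a class. The cross traffic that attains them depends on $n$, and a particular member of the class may cause less delay. We have not optimized the constant $K$ in Th.~\ref{thm:upper}, so for short paths the bounds of \cite{rizk} may be numerically smaller.

\section{Conclusions}
\label{sec:conclusions}
We determined the worst-case growth of end-to-end backlog and delay for a constant rate, low-priority flow under jointly Gaussian fBm cross traffic with a given correlation profile. The order is $n(1+\beta_n)^{1/(2-2H)}$, and the leading backlog constant is $\kappa$ whenever the growth is superlinear. Temporal and spatial correlation have separate roles in this formula. Long memory in time sets the exponent. The correlation between systems sets the base $\beta_n$, and decides alone whether linear scaling is guaranteed. The earlier bound $\mathcal{O}(n(\log n)^{1/(2-2H)})$ is the extreme case, and we showed that it is attained.

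\begin{thebibliography}{99}
\bibitem{leland} W. E. Leland, M. S. Taqqu, W. Willinger, and D. V. Wilson, ``On the self-similar nature of Ethernet traffic (extended version),'' \emph{IEEE/ACM Trans. Netw.}, vol. 2, 1994.
\bibitem{norros} I. Norros, ``A storage model with self-similar input,'' \emph{Queueing Syst.}, vol. 16, 1994.
\bibitem{duffield} N. G. Duffield and N. O'Connell, ``Large deviations and overflow probabilities for the general single-server queue, with applications,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol. 118, 1995.
\bibitem{fidler} M. Fidler, ``An end-to-end probabilistic network calculus with moment generating functions,'' in \emph{Proc. IWQoS}, 2006.
\bibitem{ciucu} F. Ciucu, A. Burchard, and J. Liebeherr, ``Scaling properties of statistical end-to-end bounds in the network calculus,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{burchard} A. Burchard, J. Liebeherr, and F. Ciucu, ``On superlinear scaling of network delays,'' \emph{IEEE/ACM Trans. Netw.}, vol. 19, 2011.
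\bibitem{rizk} A. Rizk and M. Fidler, ``Statistical end-to-end performance bounds for networks under long memory FBM cross traffic,'' arXiv:0909.0633, 2009.
\bibitem{rizkj} A. Rizk and M. Fidler, ``Non-asymptotic end-to-end performance bounds for networks with long range dependent fBm cross traffic,'' \emph{Comput. Netw.}, vol. 56, 2012.
\bibitem{mandjes} M. Mandjes and M. van Uitert, ``Sample-path large deviations for tandem and priority queues with Gaussian inputs,'' \emph{Ann. Appl. Probab.}, vol. 15, 2005.
\bibitem{mmn} M. Mandjes, P. Mannersalo, and I. Norros, ``Priority queues with Gaussian input: a path-space approach to loss and delay asymptotics,'' in \emph{Proc. ITC}, 2005.
\bibitem{zubeldia} M. Zubeldia and M. Mandjes, ``Large deviations for acyclic networks of queues with correlated Gaussian inputs,'' arXiv:2008.12999, 2020.
\bibitem{liebeherr} J. Liebeherr, A. Burchard, and F. Ciucu, ``Delay bounds for networks with heavy-tailed and self-similar traffic,'' arXiv:0911.3856, 2009.
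\bibitem{berman} S. M. Berman, ``Limit theorems for the maximum term in stationary sequences,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.
\bibitem{sznitman} A.-S. Sznitman, ``Decoupling inequalities and interlacement percolation on $G\times\mathbb{Z}$,'' \emph{Invent. Math.}, vol. 187, 2012.
\bibitem{rath} B. R\'ath, ``A short proof of the phase transition for the vacant set of random interlacements,'' \emph{Electron. Commun. Probab.}, vol. 20, 2015.
\bibitem{severo} S. Muirhead and F. Severo, ``Percolation of strongly correlated Gaussian fields I. Decay of subcritical connection probabilities,'' arXiv:2206.10723, 2022.
\bibitem{muirhead} S. Muirhead, ``A sprinkled decoupling inequality for Gaussian processes and applications,'' arXiv:2302.06309, 2023.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{adler} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry}. Springer, 2007.
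\end{thebibliography}

\section*{Appendix}
\begin{lem}[\textbf{Few Correlated Sites}]
\label{lem:few}
Let the cross traffic be $\varrho$-correlated, let $x$ be a site at system $i$, and let $\varrho(|i-i'|)\le\nu$ with $\nu>0$. For $q\ge1$, the number of sites $y$ at system $i'$ with $\Gamma(x,y)>\nu/q$ is at most $(2\sigma K_0\Lambda^4q)^{2\gamma}$.
\end{lem}

\begin{proof}
For $H\ge\frac12$, the autocovariance of the one-slot increments of $Z$ is non-negative and non-increasing in the lag. The sum of $m$ distinct one-slot increments therefore has the largest variance if the slots are consecutive. Hence a combination of $m$ such increments, with coefficients of modulus at most one, has standard deviation at most $\sigma m^H$.

Let $F$ be a finite set of sites with the stated property. The sum $\sum_{y\in F}X_y$ involves at most $\Lambda|F|$ slots. Each slot is used by at most $2\Lambda^3$ sites, so its coefficient has modulus at most $2K_0\Lambda^3$. The standard deviation of the sum is thus at most $2\sigma K_0\Lambda^4|F|^H$. By (\ref{eq:profile}),
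\begin{equation*}
|F|\,\nu/q\le\sum_{y\in F}\Gamma(x,y)\le2\nu\sigma K_0\Lambda^4|F|^H .
\end{equation*}
The claim follows since $1/(1-H)=2\gamma$.
\end{proof}
\end{document}
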